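# A SHORT PROOF OF THE ITERATION BOUND FOR A HYBRID SELF-REGULAR NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that Salahi's hybrid adaptive algorithm for linear optimization needs $\mathcal O(\sqrt n\log n\log((x^0)^Ts^0/\epsilon))$ iterations. The algorithm, its constants and its assumptions are unchanged: $n\ge4$, the parameter $\tau\ge6$ is fixed, and the starting point is strictly feasible and lies in the prescribed neighbourhood. We add to the kernel function a multiple of $t^2$ that makes it increasing on the relevant interval. The added term cancels by primal–dual orthogonality, and one Taylor estimate then handles both the Newton step and the self-regular step.

## 1. Introduction

Among the interior point methods (IPMs) that grew out of Karmarkar's work [2], the classical large-update methods have an $\mathcal O(n\log((x^0)^Ts^0/\epsilon))$ iteration bound. Peng, Roos and Terlaky [3] replaced the factor $n$ by $\sqrt n\log n$ using self-regular (SR) search directions, and Bai, El Ghami and Roos [1] gave a simpler analysis for a class of kernel functions. Adaptive choices of the barrier parameter were developed in [4, 7]. Salahi [6, Theorem 4.10] obtained the factor $\sqrt n\log n$ for a hybrid algorithm, which takes a classical Newton step unless some product $x_is_i$ is too small. Our purpose is to simplify the proof of that theorem.

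We consider the linear optimization problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in R^{m\times n}$ has rank $m$. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. Starting from such a triple, we wish to bring the gap $x^Ts$ below $\epsilon$.

The main task is to show that a step reduces a proximity function built from a kernel $\psi$. The analyses in [1, 3, 6] first separate the primal and dual variables through the inequality $\psi(\sqrt{t_1t_2})\le(\psi(t_1)+\psi(t_2))/2$. They then integrate a step-dependent bound on a second derivative, estimate the minimizer of the resulting majorant, and apply an auxiliary lemma on convex functions. The proof in [6] also studies a generalized harmonic mean, the minimizer of the proximity over the barrier parameter, and the positions of two roots relative to these.

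None of these steps is needed here. Each coordinate of the new scaled iterate is a geometric mean. Once the kernel has been made increasing by a quadratic term, we may replace this by the arithmetic mean, which is known explicitly and does not depend on $A$. We have not seen this device in the analysis of kernel-based IPMs. The other ingredients are familiar and are credited where they occur. No result from the literature is assumed.

Section 2 describes the proximity function and the search directions. Section 3 treats the barrier parameter and states the algorithm. Section 4 contains the descent lemma and the iteration bound. The substitution of the particular constants of [6] is carried out in Appendix A.

### 1.1. Conventions

- Products, quotients, powers and inequalities of vectors are componentwise. The norm is Euclidean, and $v_{\min}=\min_iv_i$.
- Throughout, $n\ge4$ and $\tau\ge6$. As in [6], constants in $\mathcal O(\cdot)$ may depend on $\tau$.
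- We write $L=\log n$ (natural logarithm) and $T=\tau+2/L$. Since $L>4/3$,

$$\frac{L+2}{L}\le\frac52,\qquad T\le\tau+\frac32\le\frac{5\tau}4.\tag{1.1}$$

## 2. SR proximity and search directions

For $x,s>0$ and $\mu>0$, put $v=\sqrt{xs/\mu}$ and

$$\Phi(x,s,\mu)=\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^2-1}{2}+\frac{t^{-L}-1}{L}.$$

The kernel $\psi$ is nonnegative and tends to infinity at both ends of $(0,\infty)$. At a strictly feasible point, the search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v^{1-q}-xs.\tag{2.1}$$

Here $q=1$ gives the Newton direction and $q=1+L$ gives the SR direction. We write $x(\alpha)=x+\alpha\Delta x$, and likewise for $y$ and $s$.

By (2.1), the vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and have sum $d=v^{-q}-v$. Hence $\|d_x-d_s\|=\|d\|$ and, as in the usual analysis of Newton steps [5],

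$$\frac{x(\alpha)s(\alpha)}{\mu}=(v+\alpha d_x)(v+\alpha d_s)=\Big(v+\frac\alpha2d\Big)^2-\frac{\alpha^2}{4}(d_x-d_s)^2,\tag{2.2}$$

$$\frac{x(\alpha)^Ts(\alpha)}{\mu}=\|v\|^2+\alpha v^Td.\tag{2.3}$$

Define $\sigma\ge0$, which is called $\sigma_{\ell q}$ in [6], by

$$\sigma^2=-\nabla\Psi(v)^Td=\sum_{i=1}^n(v_i-v_i^{-1-L})(v_i-v_i^{-q}).$$

The first inequality below is [6, Lemma 4.1]. The second is well known for pure SR directions [3].

**LEMMA 2.1.** *For both directions, $\sigma\ge\|d\|$ and $\sigma^2\ge2\Psi(v)$.*

PROOF. For $t>0$, the numbers $t-t^{-1}$, $t-t^{-q}$ and $t-t^{-1-L}$ have the same sign and nondecreasing absolute values. This gives $\sigma\ge\|d\|$. The function $f(w)=\psi(\sqrt w)$ is convex and $f(1)=0$, so

$$2\psi(t)\le2f'(t^2)(t^2-1)=(t-t^{-1-L})(t-t^{-1})\le(t-t^{-1-L})(t-t^{-q}).$$

Now sum over $t=v_1,\dots,v_n$. □

## 3. Barrier parameter and the algorithm

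Let $\mu_g=x^Ts/n$. The neighbourhood $\mathcal N(n,\tau)$ consists of the strictly feasible points with $\Phi(x,s,\mu_g)\le n(\tau^{L/2}-1)/L$. The barrier parameter $\mu_t$ of a point is the smallest positive root of $\Phi(x,s,\mu)=(\tau-1)n/2$. Equivalently, it is the smallest positive root of

$$F(\mu):=\|v\|^2+\frac2L\sum_{i=1}^nv_i^{-L}=Tn.\tag{3.1}$$

At $\mu=\mu_t$, Equation (3.1) and Lemma 2.1 give

$$x^Ts<Tn\mu_t,\qquad \sigma^2\ge(\tau-1)n.\tag{3.2}$$

The following version of the rescaling in [6, Lemma 4.6] yields both the existence of $\mu_t$ and its rate of decrease.

**LEMMA 3.1.** *Let $x,s>0$, and suppose that $\Phi(x,s,\mu)\le(\tau-1)n/2-K$ for some $\mu>0$ and $K\ge0$. Then $\mu_t$ exists and*

$$\mu_t\le\Big(1-\frac{2K}{Tn}\Big)\mu.$$

PROOF. Put $\gamma=1-2K/(Tn)$. The hypothesis says that $F(\mu)\le\gamma Tn$, so $0<\gamma\le1$. Replacing $\mu$ by $\gamma\mu$ multiplies the two terms of $F$ by $\gamma^{-1}$ and $\gamma^{L/2}$. Thus $F(\gamma\mu)\le F(\mu)/\gamma\le Tn$. Since $F$ is continuous and tends to infinity at zero, (3.1) has a smallest positive root, and it is at most $\gamma\mu$. □

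The algorithm uses the constants

$$\beta=\frac1{e^{1/2}T^{1/L}},\qquad C_1=\frac{(\tau^{L/(L+2)}-2)^{1/2}}{e^{1/2}T^{1+1/L}},\qquad \kappa_1=\frac{\beta C_1}{1+C_1},\qquad \kappa_{1+L}=\frac1{6eT^{1/L}}.$$

By (1.1), we have $\tau^{L/(L+2)}\ge6^{2/5}>2$ and $T^{1/L}\le T\le5\tau/4$. Hence $\kappa=\min\{\kappa_1,\kappa_{1+L}\}$ is bounded below by a positive number depending only on $\tau$. Put

$$\alpha^*=\frac{\kappa_q}{\sigma L},\qquad K_q^*=\frac{\alpha^*\sigma^2}{4}=\frac{\kappa_q\sigma}{4L}.\tag{3.3}$$

These are exactly the step sizes and reductions in [6, Theorems 4.4 and 4.5].

> **Hybrid adaptive algorithm** [6]
>
> **Input:** $\tau\ge6$, $n\ge4$, $\epsilon>0$ and $(x,y,s)=(x^0,y^0,s^0)\in\mathcal N(n,\tau)$.
>
> **While** $x^Ts\ge\epsilon$:
>
> 1. Compute $\mu=\mu_t$ and the corresponding $v$.
> 2. Solve (2.1), with $q=1$ if $v_{\min}\ge\beta$ and with $q=1+L$ otherwise.
> 3. Call $\alpha\ge0$ *admissible* if $x(\alpha),s(\alpha)>0$ and $\Phi(x(\alpha),s(\alpha),\mu)\le\Phi(x,s,\mu)-K_q^*$. Move to $(x(\alpha),y(\alpha),s(\alpha))$ for the largest admissible $\alpha$.

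## 4. Iteration bound

Write $\omega=\min\{1,v_{\min}\}$. The next lemma is the core of the proof. It holds for both directions and for every $\mu>0$.

**LEMMA 4.1.** *Let $(x,y,s)$ be strictly feasible, and let $\alpha>0$ satisfy*

$$\frac{\alpha}{\omega^{L+2}}+\frac{\alpha^2\sigma^2}{4\omega^2}\le\frac2{L+2}.\tag{4.1}$$

*Then $x(\alpha),s(\alpha)>0$ and $\Phi(x(\alpha),s(\alpha),\mu)\le\Phi(x,s,\mu)-\alpha\sigma^2/4$.*

PROOF. By (4.1), we may define $r>0$ by $r^2=\omega^2-\alpha^2\sigma^2/4$. Bernoulli's inequality and (4.1) give

$$r^{L+2}\ge\omega^{L+2}\Big(1-\frac{L+2}{2}\cdot\frac{\alpha^2\sigma^2}{4\omega^2}\Big)\ge\frac{(L+2)\alpha}{2}.$$

Since $\alpha\le2/(L+2)\le2/(1+q)$, the weighted arithmetic–geometric mean inequality gives

$$z:=v+\frac\alpha2d=\Big(1-\frac\alpha2\Big)v+\frac\alpha2v^{-q}\ge v^{1-\alpha(1+q)/2}\ge\omega.$$

From (2.2) and $\|d_x-d_s\|\le\sigma$ we obtain $r^2\le x_i(\alpha)s_i(\alpha)/\mu\le z_i^2$. Every smaller positive step also satisfies (4.1), so no product vanishes along the way. Therefore $x(\alpha),s(\alpha)>0$, and $u=\sqrt{x(\alpha)s(\alpha)/\mu}$ satisfies $r\le u_i\le z_i$.

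Now let $h(t)=\psi(t)+\lambda t^2/2$, where $\lambda=r^{-L-2}-1$. For $t\ge r$,

$$h'(t)=t(r^{-L-2}-t^{-L-2})\ge0,\qquad h''(t)=r^{-L-2}+(L+1)t^{-L-2}\le\frac{L+2}{r^{L+2}}\le\frac2\alpha.$$

As $u_i,v_i,z_i\ge r$, monotonicity and Taylor's theorem yield

$$h(u_i)\le h(z_i)\le h(v_i)+\frac\alpha2h'(v_i)d_i+\frac\alpha4d_i^2.$$

Summing over $i$ gives

$$\Psi(u)+\frac\lambda2\|u\|^2\le\Psi(v)+\frac\lambda2\big(\|v\|^2+\alpha v^Td\big)-\frac\alpha2\sigma^2+\frac\alpha4\|d\|^2.$$

The terms containing $\lambda$ cancel by (2.3), and $\|d\|\le\sigma$ completes the proof. □

**LEMMA 4.2.** *At a strictly feasible point for which $\mu_t$ exists, let $\mu$ and $q$ be chosen as in the algorithm. Then $\alpha^*$ satisfies (4.1).*

PROOF. This is a direct substitution, written out in Appendix A. □

**THEOREM 4.3.** *Let $n\ge4$, $\tau\ge6$, $(x^0,y^0,s^0)\in\mathcal N(n,\tau)$ and $0<\epsilon\le(x^0)^Ts^0$. The hybrid adaptive algorithm is well defined. It reaches a strictly feasible point with $x^Ts<\epsilon$ within*

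$$\left\lceil\frac1\theta\log\frac{5(x^0)^Ts^0}{4\epsilon}\right\rceil\quad\text{iterations, where}\quad\theta=\frac{\kappa\sqrt{\tau-1}}{2T\sqrt n\log n}.$$

*For fixed $\tau$ this is $\mathcal O(\sqrt n\log n\log((x^0)^Ts^0/\epsilon))$, with the usual convention that the last logarithm is taken to be at least one.*

PROOF. At the starting point, $\mu=\mu_g$ gives $\|v\|^2=n$, and membership of $\mathcal N(n,\tau)$ gives $\sum_iv_i^{-L}\le n\tau^{L/2}$. For $\mu=\mu_g/\tau$ we therefore have $\|v\|^2=\tau n$ and $\sum_iv_i^{-L}\le n$, so $\Phi\le(\tau-1)n/2$. By Lemma 3.1 with $K=0$, the first barrier parameter exists and satisfies $\mu_t^0\le(x^0)^Ts^0/(\tau n)$.

Suppose that the $k$th iterate is strictly feasible and has a barrier parameter $\mu_t^k$. By Lemmas 4.1 and 4.2, the step $\alpha^*$ is admissible. On the set of admissible steps, the bound on $\Phi$ confines the products $x_i(\alpha)s_i(\alpha)$ to a compact subinterval of $(0,\infty)$. These products are polynomials in $\alpha$, not all constant since $K_q^*>0$. The set is thus closed and bounded, and a largest admissible step exists.

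Apply Lemma 3.1 to the new iterate, with $\mu=\mu_t^k$ and $K=K_q^*$. It shows that $\mu_t^{k+1}$ exists and, by (3.2) and (3.3), that

$$\mu_t^{k+1}\le\Big(1-\frac{\kappa_q\sigma}{2TnL}\Big)\mu_t^k\le(1-\theta)\mu_t^k.$$

By induction, (3.2) and (1.1),

$$(x^k)^Ts^k<Tn(1-\theta)^k\mu_t^0\le\frac54e^{-k\theta}(x^0)^Ts^0.$$

This gives the stated count. Its order follows from $T\le5\tau/4$ and the lower bound on $\kappa$ in Section 3. □

REMARK 1. Nothing is lost in the contraction rate. The rates in [6, Lemma 4.9] have $\sqrt{\tau^{L/(L+2)}-2}/(\tau+3)$ where we have the larger factor $\sqrt{\tau-1}/T$. Also, the last inequality of [6, (A.2)] replaces $1+\log n$ by $\log n$ in a denominator, which the lemma cited there does not by itself justify. Lemmas 4.1 and 4.2 show that the printed step size is nevertheless valid.

## 5. Concluding remarks

The iteration bound follows from three short estimates. Convexity gives $\sigma^2\ge(\tau-1)n$. The modified kernel gives a decrease of order $\sigma/\log n$ in the proximity. Rescaling turns this into a relative decrease of order at least $1/(\sqrt n\log n)$ in the barrier parameter. The two search directions are distinguished only when their constants are substituted into (4.1). The bound does not use maximality of the step, so it also holds for any other choice of admissible steps, including the explicit step $\alpha^*$.

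## Appendix A. Proof of Lemma 4.2

It suffices to show that

$$\alpha^*\sigma\le\frac{\omega}{2L}\qquad\text{and}\qquad\alpha^*\le\frac{5\omega^{L+2}}{3(L+2)},\tag{A.1}$$

because the left side of (4.1) is then at most $\frac5{3(L+2)}+\frac1{16L^2}\le\frac2{L+2}$.

*Newton step.* Here $\beta\le\omega$. Since $C_1\le\sqrt\tau/T\le1$, we have $\kappa_1\le\omega/2$, which is the first inequality in (A.1). Put $a=L/(L+2)$. Then $\tau^a\le1+a(\tau-1)$ by concavity. Using $\beta^L=1/(T\sqrt n)$ and (3.2), we get

$$C_1=\beta^{L+1}\sqrt{n(\tau^a-2)}\le\omega^{L+1}\sigma\sqrt a.$$

Consequently,

$$\alpha^*\le\frac{\omega C_1}{\sigma L}\le\frac{\omega^{L+2}}{L+2}\sqrt{\frac{L+2}{L}}.$$

The second inequality follows from (1.1) and $\sqrt{5/2}<5/3$.

*SR step.* Here $\omega=v_{\min}$, so (3.1) gives $\omega^{-L}\le LTn/2\le2^LTn$. Taking $L$th roots gives $1/(eT^{1/L})\le2\omega$. Hence $\alpha^*\sigma\le\omega/(3L)$, which implies the first inequality in (A.1). Next, $\omega^{-1-L}-\omega$ is a coordinate of $d$, and $\sigma\ge1$ by (3.2). Thus $\omega^{-1-L}\le\|d\|+1\le2\sigma$ (compare [6, (4.2)]). By (1.1),

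$$\alpha^*\le\frac{\omega}{3L\sigma}\le\frac{2\omega^{L+2}}{3L}\le\frac{5\omega^{L+2}}{3(L+2)}.\qquad\Box$$

## References

[1] Y. Q. Bai, M. El Ghami and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization", *SIAM J. Optim.* **15** (2004) 101–128.

[2] N. K. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

[3] J. Peng, C. Roos and T. Terlaky, *Self-regularity: a new paradigm for primal-dual interior-point algorithms* (Princeton University Press, Princeton, NJ, 2002).

[4] J. Peng and T. Terlaky, "A dynamic large-update primal-dual interior-point method for linear optimization", *Optim. Methods Softw.* **17** (2002) 1077–1104.

[5] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior point methods for linear optimization*, 2nd edn (Springer, New York, 2006).

[6] M. Salahi, "A self-regular Newton based algorithm for linear optimization", *ANZIAM J.* **51** (2009), doi:10.1017/S1446181109000340.

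[7] M. Salahi and T. Terlaky, "An adaptive self-regular proximity-based large-update IPM for LO", *Optim. Methods Softw.* **20** (2005) 169–185.
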